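# Oblivious Routing with Losses in Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every undirected network has an oblivious routing scheme with competitive ratio $O(\log n)$ for congestion, and this is optimal when all traffic must arrive. For throughput, Hajiaghayi, Kleinberg, Leighton and Räcke proved a lower bound of $\Omega(\log n/\log\log n)$ in a model where demand may be refused at the sources.

We ask how much capacity is needed if only a $\delta$ fraction of the traffic has to arrive, and a central scheduler may choose which packets to drop after seeing their paths. For the grid with a single sink attached to one side, the answer is $\Theta(\delta\log n/\log(2/\delta))$ for all $1/\log n\le\delta\le1$. Hence the best throughput ratio of this network with dropping is $\Theta(\log n/\log\log n)$. The lower bounds also hold in the plain grid. The same construction gives a lower bound of $\Omega(\log n)$ in the model where demand is refused at the sources, which is tight.

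We also show that, for routing along simple paths, there are graphs with throughput ratio $\Omega((\log n/\log\log n)^{1/3})$ even if only the first hop of each packet is oblivious. This gives a polylogarithmic lower bound in the subflow model that the authors above left open.

## 1 Introduction

An oblivious routing scheme fixes a distribution over paths for every source and target before the demands are known. Its quality is usually measured by congestion, the factor by which edge capacities must be raised so that every feasible demand matrix can be delivered in full. Räcke [13, 14] showed that a factor of $O(\log n)$ suffices in every undirected graph. A factor of $\Omega(\log n)$ is necessary already in the grid [3, 10].

These lower bounds exhibit one overloaded edge, and that edge may carry a vanishing share of the traffic. They leave open the possibility that the logarithm is caused by a few unlucky packets, and that it disappears once the network may lose them.

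Hajiaghayi, Kleinberg, Leighton and Räcke [9] introduced a model in which losses can be studied. A central scheduler may refuse part of each demand, and the scheme is judged by the throughput that remains. They proved a lower bound of $\Omega(\log n/\log\log n)$ on expanders of high girth. Their proof forces the scheme to choose between short and long paths. A scheduler that drops individual packets can make this choice after seeing the demands, and they asked whether comparable bounds hold against such a scheduler.

In this paper we ask a quantitative question. What capacity does an oblivious scheme need in order to deliver a given fraction of the traffic?

**1.1 Related Work.** The $O(\log n)$ bound of [14] uses a combination of trees. Goranci et al. [6] recently obtained the same bound with a single electrical routing. For congestion, a lower bound of $\Omega(\log n)$ holds even with a single sink [8].

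Throughput problems related to oblivious routing were studied by Räcke and Rosén [15] and, in directed bipartite graphs, by Awerbuch et al. [1]. For the model of [9] in undirected graphs, we know of no improvement on the lower bound proved there. We also know of no earlier superconstant lower bound in undirected graphs when packets may be dropped.

Semi-oblivious routing [7, 16] gives a scheduler a different kind of freedom: it may shift flow among a few fixed paths, but must deliver everything. The lower bound of $\Omega(\log n/\log\log n)$ in [7] concerns congestion and does not bound the traffic that is lost.

We borrow three ideas. The sources in Section 2 form a random Cantor set, like the one used by Peres and Solomyak [12] for Buffon's needle problem. The link between such sets and critical branching processes is developed in [4]. The averaging over directions in Section 3 is a discrete form of Mattila's energy estimate [11]. Finally, indexing commodities by sets, as in Section 4, follows the directed lower bound of Azar et al. [2].

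**1.2 Our Results.** We first show that the logarithm is not caused by a few packets. In the grid, delivering a $\delta$ fraction of the traffic requires capacity $\Omega(\delta\log n/\log(2/\delta))$, even if the scheduler drops packets optimally (Theorem 2.1). In particular, delivering one percent requires capacity $\Omega(\log n)$. With unit capacities, the throughput ratio is $\Omega(\log n/\log\log n)$.

If the scheduler can only refuse demand at the sources, the same construction gives $\Omega(\log n)$. Together with [14], this determines the worst-case throughput ratio of [9] to be $\Theta(\log n)$. All these lower bounds hold with a single sink as well.

Next we show that the factor $\log(2/\delta)$ is real. For the grid with a single sink we give schemes that match the lower bound for all $1/\log n\le\delta\le1$ (Theorem 3.1). In this network, dropping packets therefore improves on refusing demand by a factor of exactly $\Theta(\log\log n)$. We prove this upper bound only for this network.

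The open problem of [9] is described there in words as packet dropping, and in that form Theorem 2.1 answers it. Its formal definition gives the scheduler more power, because it allows any subflow of the oblivious flow, including one that splices paths together. For that definition we prove a lower bound of $\Omega((\log n/\log\log n)^{1/3})$, provided that the oblivious flows consist of simple paths (Theorem 4.1). The bound holds even if everything after the first hop is chosen by the scheduler.

**1.3 Basic Definitions.** Graphs are undirected, have $n$ vertices, and have unit capacities. A demand matrix $D$ is *feasible* if it can be routed with load at most 1 on every edge. We write $|D|=\sum_{s,t}D_{st}$.

An *oblivious routing scheme* $f$ gives a distribution $f_{st}$ over simple $s$–$t$ paths for each pair $s\ne t$. The probability of using edge $e$ is $f_{st}(e)$. The *traffic* of $D$ is the flow that puts $D_{st}f_{st}(P)$ on each path $P$.

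After seeing $D$, a scheduler picks flows $g_{st}$ on simple $s$–$t$ paths, subject to one of the following rules.

* *Admission control:* $g_{st}=D'_{st}f_{st}$ for some $0\le D'_{st}\le D_{st}$.
* *Dropping:* $g_{st}(P)\le D_{st}f_{st}(P)$ for every path $P$.
* *Subflow:* $g_{st}(e)\le D_{st}f_{st}(e)$ for every edge $e$.
* *First hop:* $g_{st}(e)\le D_{st}f_{st}(e)$ for every edge $e$ incident to $s$.

The *throughput ratio* of $f$ under a rule is the worst case, over feasible $D\neq 0$, of $|D|$ divided by the largest value of a permitted flow $g$ with edge loads at most 1. We denote the four ratios by $\tau$, $\tau_{\rm drop}$, $\hat\tau$ and $\tau_{\rm first}$. The ratios $\tau$ and $\hat\tau$ are those of [9]. Each rule permits more than the previous one, so

$$\tau(f)\ \ge\ \tau_{\rm drop}(f)\ \ge\ \hat\tau(f)\ \ge\ \tau_{\rm first}(f).$$

Some restriction such as simplicity of the paths is needed for $\hat\tau$. Otherwise one could add to each $f_{st}$ a unit of flow in both directions on every edge, and obtain $\hat\tau=1$.

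Let $C_\delta(f)$ be the least $C$ such that, for every feasible $D$, the dropping rule permits a flow of value at least $\delta|D|$ with edge loads at most $C$. Then $\tau_{\rm drop}(f)\le1/\delta$ if and only if $C_\delta(f)\le1$.

The quantity $C_1(f)$ is the usual competitive ratio for congestion. Räcke's theorem [14] states that every undirected graph has a scheme with $C_1(f)=O(\log n)$. Scaling all flows down shows that $C_\delta(f)\le\delta C_1(f)$ and $\tau(f)\le C_1(f)$.

We write $G_N$ for the grid on $\{0,\dots,N-1\}^2$, where vertex $(i,j)$ lies in column $i$ and row $j$. The network $G_N^+$ has an additional sink $t$, joined to every vertex of the last column. In $G_N^+$ we consider only demands directed to $t$. We assume throughout that $N$ is sufficiently large.

For edge lengths $\ell\ge0$, we write $\ell(P)$ for the length of a path and ${\rm vol}(\ell)=\sum_e\ell(e)$. A flow with edge loads at most $C$ satisfies

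$$\sum_P g(P)\,\ell(P)\le C\cdot{\rm vol}(\ell).\tag{1.1}$$

Logarithms written $\log$ are to base 2.

## 2 Lower bounds in the grid

In this section we construct a random feasible demand together with random edge lengths of small volume. For any fixed scheme, almost all of the traffic will use long paths.

Let $K=4^L$ be the largest power of 4 below $N$. The square $Q_0=\{0,\dots,K-1\}^2$ is the *cell* of level 0. Each cell of level $i<L$ is divided into 16 equal square *children*, which are cells of level $i+1$. Cells of level $L$ are single vertices.

Independently, every cell of level less than $L$ picks four of its children uniformly at random. The cell $Q_0$ is *selected*, and a child is selected if its parent is selected and picks it. The selected cells of level $L$ form the set $S$ of sources. Thus $|S|=K$, and a selected cell of side $r$ contains exactly $r$ sources.

In $G_N$, every source has demand $1/(33K)$ to each vertex of $T=\{K\}\times\{0,\dots,K-1\}$. In $G_N^+$, every source has demand $1/33$ to the sink. In both cases $|D|=K/33$, and $D$ is feasible for every outcome of $S$ (see Claim A.1 in the appendix).

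Let $\ell(e)$ be the number of selected cells of levels $1,\dots,L$ that contain exactly one endpoint of $e$. Level $i$ has $4^i$ selected cells of side $4^{L-i}$, so

$${\rm vol}(\ell)\le4LK.$$

**THEOREM 2.1.** *There is a constant $c>0$ such that every oblivious routing scheme $f$ on $G_N$ or $G_N^+$ satisfies:*

1. *$C_\delta(f)\ge c\,\delta\log n/\log(2/\delta)$ for all $n^{-c}\le\delta\le1$;*
2. *$\tau_{\rm drop}(f)\ge c\log n/\log\log n$;*
3. *$\tau(f)\ge c\log n$.*

We start by showing that few paths are short.

**LEMMA 2.1.** *Let $1\le W\le L/2$ be an integer. For every scheme there is an outcome of $S$ in which at most a fraction $\eta=2e^{-L/(1280W)}$ of the traffic uses paths of length at most $LW/1280$.*

*Proof.* Call such paths *short*. For $v\in Q_0$, let $f_v$ be the average of $f_{vz}$ over $z\in T$; in $G_N^+$, let $f_v=f_{vt}$. This distribution does not depend on $S$. Every vertex of $Q_0$ lies in $S$ with the same probability. Hence the expected fraction of traffic on short paths is the average of

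$$\Pr[P\text{ is short}\mid v\in S]$$

over a uniform $v\in Q_0$ and a path $P$ drawn from $f_v$. It suffices to bound this average by $\eta$.

Let $Q_i(v)$ be the level-$i$ cell containing $v$. Call a level $i$ with $1\le i\le L/2$ *inner* for $v$ if $Q_i(v)$ is one of the four central children of $Q_{i-1}(v)$. For uniform $v$, these events are independent and have probability $1/4$. By Hoeffding's inequality, $v$ has at least $L/16$ inner levels except with probability $e^{-L/256}\le\eta/2$.

Fix such a $v$ and any path $P$ from $v$ that leaves $Q_0$. Condition on $v\in S$. The choices of the cells remain independent. Each $Q_{i-1}(v)$ picks $Q_i(v)$ and three of its other 15 children uniformly, and all other cells choose as before.

Let $i$ be an inner level, and let $r=4^{L-i}$. Consider $P$ up to the moment when it first leaves $Q_{i-1}(v)$, say through the right side. It has visited each of the rightmost $r$ columns of that cell. So one of the four children along that side, which we call $R_i$, contains a set $Y$ of $r/4$ vertices of $P$ in distinct columns. The other sides are symmetric, with rows in place of columns where appropriate. In every case $R_i\ne Q_i(v)$, and every cell contains at most as many vertices of $Y$ as its side length. Both $R_i$ and $Y$ are fixed in terms of $v$ and $P$ alone.

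Let $Z_i$ be the number of selected cells of levels $i,\dots,i+W-1$ that lie in $R_i$ and meet $P$.

**CLAIM 2.1.** $\mathbf E\,e^{-Z_i/W^2}\le1-\frac1{40W}$.

*Proof.* The cell $R_i$ is selected with probability $1/5$. Condition on this event. For $0\le j<W$, put

$$M_j=\frac{4^j}{r}\,\bigl|\{y\in Y: Q_{i+j}(y)\text{ is selected}\}\bigr|,\qquad M=\sum_{j<W}M_j.$$

A cell of level $i+j$ has side $r/4^j$ and so contributes at most 1 to $M_j$. Hence $Z_i\ge M$. Also $\mathbf EM_j=1/4$.

For $y,y'\in Y$, let $h\le j$ be the largest index with $Q_{i+h}(y)=Q_{i+h}(y')$. Two given children of a cell are both picked with probability $1/20<1/16$. Therefore $Q_{i+j}(y)$ and $Q_{i+j}(y')$ are both selected with probability at most $4^{h-2j}$. At most $(r/4)\cdot r4^{-h}$ ordered pairs have a given value of $h$. It follows that

$$\mathbf EM_j^2\le\frac{4^{2j}}{r^2}\sum_{h=0}^j\frac{r^2}{4}\,4^{-h}\,4^{h-2j}=\frac{j+1}4.$$

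Thus $\mathbf EM=W/4$, and $\mathbf EM^2\le W^3/4$ by the Cauchy–Schwarz inequality. Using $e^{-z}\le1-z+z^2/2$ for $z\geq 0$, we get

$$\mathbf E\,e^{-M/W^2}\le1-\frac1{4W}+\frac1{8W}=1-\frac1{8W}.$$

Removing the conditioning on $R_i$ gives the claim. $\square$

The cells $R_i$ of different inner levels are disjoint. The variable $Z_i$ depends only on the choices made by $Q_{i-1}(v)$ and by the cells in $R_i$. Hence the $Z_i$ are independent.

The path $P$ leaves every cell that it meets, so $\ell(P)\ge\sum_iZ_i$. Markov's inequality now gives

$$\Pr[\ell(P)\le LW/1280]\le e^{L/(1280W)}\Bigl(1-\frac1{40W}\Bigr)^{L/16}\le e^{-L/(1280W)}=\frac\eta2.$$

Adding the probability that $v$ has too few inner levels proves the lemma. $\square$

*Proof of Theorem 2.1.* Put $W=\lfloor L/(1280\ln(4/\delta))\rfloor$. If $c$ is small and $\delta\ge n^{-c}$, then $W\ge1$, and so $W=\Theta(\log n/\log(2/\delta))$. Moreover $\eta\le\delta/2$. Take the outcome of $S$ given by Lemma 2.1.

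A flow that obeys the dropping rule has at most $\delta|D|/2$ on short paths. If its edge loads are at most $C$, then by (1.1) it has at most

$$\frac{C\cdot4LK}{LW/1280}=O(C|D|/W)$$

on the other paths. So value $\delta|D|$ requires $C=\Omega(\delta W)$, which proves part 1.

For part 2, take $\delta=A\log\log n/\log n$ with a large constant $A$. Part 1 gives $C_\delta(f)>1$, and hence $\tau_{\rm drop}(f)>1/\delta$.

For part 3, take $\delta=1/2$, so that $W=\Theta(L)$ and $\eta\le1/4$. The pairs that use a short path with probability at most $1/2$ carry at least half of $|D|$. Set all other demands to zero. The resulting matrix is feasible and has total demand $\Omega(K)$.

Under admission control, every admitted unit of this matrix travels an average length of at least $LW/2560$. By (1.1), only $O(K/W)=O(K/\log n)$ units can be admitted. $\square$

## 3 A matching upper bound in the single sink case

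In this section we construct schemes for $G_N^+$ that attain the bound of Theorem 2.1. A packet follows $B$ nearly straight legs of increasing length, each in a fresh random direction. Along each leg it makes occasional sideways jumps. The jumps make its choices in different places independent, and the scheduler profits from the resulting fluctuations in path length.

Let $\Lambda=\lceil\log N\rceil$, and fix an integer $1\le B\le\log\Lambda$. Put $W=\lceil\Lambda/B\rceil$ and $b=2^W$. For large $N$ we have

$$b^{B-1}\le N\le b^B\qquad\text{and}\qquad B\log\Lambda\le W.$$

We first describe a random walk in $\mathbb Z^2$, using the following objects.

A *frame* consists of a slope $\omega$, uniform in $[0,1]$, and an independent shift $\sigma$, uniform in $\{0,\dots,\Lambda b^B-1\}$. The *lane* of vertex $(i,j)$ is $j-\lfloor\omega i\rfloor$. The *step* from $(i,j)$ leads to the vertex of the same lane in column $i+1$. It consists of a horizontal edge, followed if necessary by a vertical edge. Steps from different vertices are edge-disjoint.

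For $0\le m\le B$, a *strip* of level $m$ consists of $b^m$ consecutive lanes, the first of which is a multiple of $b^m$. We cut each such strip into *blocks* of level $m$. A block spans $\Lambda b^m$ consecutive columns, the first of which is congruent to $\sigma$ modulo $\Lambda b^m$. Thus a block of level $m+1$ consists of $b$ parallel *tracks*, and each track is a sequence of $b$ blocks of level $m$.

A *crossing* is a random set of steps, one from each column, defined recursively.

* The crossing of a level-0 block consists of the steps from all its vertices.
* A crossing of a track consists of independent crossings of its blocks.
* A crossing of a block of positive level is a crossing of one of its tracks, chosen uniformly.

The walk of a source $v=(v_1,v_2)$ is as follows. Put $c_0=v_1$ and $c_B=v_1+b^B$. For $1\le m<B$, put $c_m=c_{m-1}+U_m$, where the $U_m$ are independent and uniform in $\{1,\dots,b^m\}$. Then $c_0<\dots<c_B$ and $c_m\le v_1+2b^m$.

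For each $m=0,\dots,B-1$, draw an independent frame. Draw independent crossings of the level-$m$ blocks in the level-$m$ strip containing $v$. *Leg $m$* consists of the resulting steps from columns $c_m,\dots,c_{m+1}-1$. Finally, whenever one step does not end where the next begins, connect the two by a vertical segment, which we call a *jump*. The result is a walk that starts at $v$.

To obtain a path in $G_N^+$, stop the walk when it first reaches column $N$, and identify that column with $t$. Up to this point the walk stays in rows $-N,\dots,3N$. Fold these rows onto $\{0,\dots,N-1\}$ by reflection, and erase loops. This defines the scheme $f^B$.

**THEOREM 3.1.** *For every $1/\log n\le\delta\le1$ there is an oblivious routing scheme on $G_N^+$ with $C_\delta=O(\delta\log n/\log(2/\delta))$. In particular, there is a scheme on $G_N^+$ with $\tau_{\rm drop}=O(\log n/\log\log n)$.*

Fix a nonzero feasible demand. Let $x(v)$ be the demand of $v$, and let $|x|\le N$ be the total. Fix also lengths $\ell$ with ${\rm vol}(\ell)\le|x|$. We will show that a noticeable fraction of the traffic uses paths of length $O(W)$.

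Pull $\ell$ back through the folding to the edges that a stopped walk can use, and give all other edges of $\mathbb Z^2$ length zero. Each edge has $O(1)$ preimages, so the new lengths have volume $O(|x|)$. The length of the final path is at most the length of the walk. We bound the jumps in Lemma 3.1 and the steps in Lemma 3.2.

We need two estimates, in which $\|\cdot\|$ is the maximum norm. By feasibility, a square of side $r$ contains demand at most $4r$. Summing over dyadic distances gives, for every $u\in\mathbb Z^2$ and $1\le r\le r'$,

$$\sum_{v:\,\|u-v\|\le r'}\frac{x(v)}{r+\|u-v\|}=O\bigl(\log(2r'/r)\bigr).\tag{3.1}$$

Next, for all $u,v\in\mathbb Z^2$ and $r\ge1$,

$$\Pr[\text{the lanes of }u\text{ and }v\text{ differ by less than }r]\le\frac{10r}{r+\|u-v\|}.\tag{3.2}$$

To see this, let $(d_1,d_2)=u-v$ and $d=\|u-v\|$. We may assume $d\ge4r$. The event implies $|d_2-\omega d_1|<2r$. This forces $|d_1|\ge d/2$, and so confines $\omega$ to an interval of length at most $8r/d\le10r/(r+d)$.

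**LEMMA 3.1.** *The expected length of the jumps, summed over the sources with weights $x(v)$, is $O(B^2|x|)$.*

*Proof.* It suffices to show that the jumps put expected load $O(B^2)$ on every vertical edge $e$. Let $u$ be an endpoint of $e$, and let $i$ be its column.

The jump between legs $m-1$ and $m$ stays within distance $3b^m$ of its source. It lies in column $i$ with probability at most $b^{-m}$. The sources within distance $3b^m$ of $u$ have demand $O(b^m)$. So each $m$ contributes load $O(1)$.

Now consider a jump in column $i$ inside leg $m$ of source $v$. Let $h\le m$ be the largest index such that $\Lambda b^h$ divides $i-\sigma$. A jump can occur only if $h$ exists and $h\ge1$.

The steps before and after the jump lie in a common strip of level $h$. Given the frame, this strip is uniform among the $b^{m-h}$ strips of level $h$ inside the level-$m$ strip of $v$. The jump can use $e$ only if this strip contains $u$. Since $\sigma$ is independent of $\omega$, (3.2) bounds the probability that the jump uses $e$ by

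$$\sum_{h=1}^m\frac1{\Lambda b^h}\cdot\frac{10b^m}{b^m+\|u-v\|}\cdot b^{h-m}\le\frac{10B}{\Lambda(1+\|u-v\|)}.$$

By (3.1) and $|x|\le N$, we have $\sum_vx(v)/(1+\|u-v\|)=O(\Lambda)$. So each of the $B$ legs contributes load $O(B)$. $\square$

**LEMMA 3.2.** *There is an absolute constant $\kappa\ge1$ such that, for at least a fraction $\frac14e^{-\kappa B}$ of the traffic, the steps have total length at most $(\kappa+1)W$.*

*Proof.* Put $\theta=B/W$. For a fixed frame and a block or track $Q$, define

$$\phi(Q)=-\ln\mathbf E\,e^{-\theta\,\ell(\text{crossing of }Q)}\ \ge0,\qquad\Phi_m=b^m\sum_{Q\text{ a block of level }m}\phi(Q).$$

Only finitely many terms are nonzero. Since steps are edge-disjoint, $\Phi_0=O(\theta|x|)$.

For a track, $\phi$ is the sum of the values of its blocks. For a block $Q$ with tracks $R$, we have $e^{-\phi(Q)}=\frac1b\sum_Re^{-\phi(R)}$.

For a track $R$ of $Q$, let $z=\phi(R)-\phi(Q)$ and $\gamma(R)=z+e^{-z}-1\ge0$. Then

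$$\phi(R)\le1+\phi(Q)+\gamma(R).\tag{3.3}$$

The values $e^{-z}$ average to 1 over the tracks of $Q$. Hence the values $\gamma(R)$ of these tracks sum to $\sum_R\phi(R)-b\,\phi(Q)$. Summing over all blocks of level $m+1$ gives

$$b^m\sum_R\gamma(R)=\Phi_m-\Phi_{m+1}.\tag{3.4}$$

In particular, $\Phi_m$ is nonincreasing in $m$. The point of (3.3) and (3.4) is that a track can be much worse than its block only if $\Phi$ decreases, and the total decrease over all levels is at most $\Phi_0$.

Let $Q_m(v)$ be the block of level $m+1$ containing $v$, and let $R_m(v)$ be its track containing $v$. For a constant $A$ to be chosen, call a frame *good* for $(v,m)$ if

1. $x(R_m(v))\le AWb^m$,
2. $x(Q_m(v))\le Ab^{m+1}\log\Lambda$, and
3. $Q_m(v)$ spans all the columns $v_1,\dots,v_1+2b^{m+1}-1$.

**CLAIM 3.1.** *If $A$ is large enough, a random frame is good for $(v,m)$ with probability at least $1/2$.*

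*Proof.* All vertices of $Q_m(v)$ lie within distance $2\Lambda b^{m+1}$ of $v$. Applying (3.2) and (3.1) with $r=b^m$ gives

$$\mathbf E\,x(R_m(v))=O(b^m\log(\Lambda b))=O(Wb^m).$$

With $r=b^{m+1}$ they give $\mathbf E\,x(Q_m(v))=O(b^{m+1}\log\Lambda)$. By Markov's inequality, conditions 1 and 2 each fail with probability at most $1/6$ for large $A$. Condition 3 fails with probability at most $2/\Lambda\le 1/6$. $\square$

Fix a frame, and sum (3.3) over the sources $v$ for which it is good at level $m$. Conditions 1 and 2, together with (3.4), give

$$\sum_{v\text{ good}}x(v)\,\phi(R_m(v))\le|x|+A\,\Phi_{m+1}\log\Lambda+AW(\Phi_m-\Phi_{m+1}).$$

Let $a_m(v)$ be the expectation of $\phi(R_m(v))$, conditioned on the frame being good for $(v,m)$. Take expectations, apply Claim 3.1, and sum over $m$. The frames of all legs have the same distribution, so the last term telescopes:

$$\sum_vx(v)\sum_{m<B}a_m(v)\le2B|x|+2A(B\log\Lambda+W)\,\mathbf E\Phi_0=O(B|x|).$$

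Hence sources carrying at least half of the demand have $\sum_ma_m(v)=O(B)$.

Fix such a source $v$, and let $X$ be the total length of its steps. Given the columns $c_m$, the legs are independent. If the frame of leg $m$ is good, then by condition 3 the steps of that leg form part of a crossing of $R_m(v)$. Jensen's inequality therefore gives

$$\mathbf E\,e^{-\theta X}\ge\prod_{m<B}\tfrac12e^{-a_m(v)}\ge e^{-\kappa B}$$

for an absolute constant $\kappa\ge1$. Since $\theta W=B$,

$$\Pr[X\le(\kappa+1)W]\ge e^{-\kappa B}-e^{-(\kappa+1)B}\ge\tfrac12e^{-\kappa B}.\qquad\square$$

*Proof of Theorem 3.1.* Put $B=\lfloor\ln(1/(16\delta))/(2\kappa)\rfloor$. If $B<1$, then $\delta$ exceeds an absolute constant and Räcke's scheme suffices. Otherwise we use $f^B$. In this case $W=O(\log n/\log(2/\delta))$ and $\delta\le\frac1{16}e^{-\kappa B}$. Also $B\le(\ln\Lambda)/(2\kappa)$, because $\delta\ge1/\log n$.

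By Lemma 3.1 and Markov's inequality, the fraction of traffic whose jumps have length more than $W$ is

$$O(B^2/W)\le\tfrac18\Lambda^{-1/2}\le\tfrac18e^{-\kappa B}.$$

Combine this with Lemma 3.2. Whenever ${\rm vol}(\ell)\le|x|$, at least a fraction $\frac18e^{-\kappa B}\ge2\delta$ of the traffic uses paths of length at most $(\kappa+2)W$.

Let $W'=2(\kappa+2)W$ and $C=\delta W'$. By linear programming duality, the largest flow that obeys the dropping rule and has edge loads at most $C$ has value

$$\min_{\ell\ge0}\ \Bigl[\,C\cdot{\rm vol}(\ell)+\sum_v\sum_Px(v)f^B_{vt}(P)\max\{0,1-\ell(P)\}\Bigr].$$

If ${\rm vol}(\ell)\ge|x|/W'$, the first term is at least $\delta|x|$. Otherwise apply the previous paragraph to the lengths $W'\ell$. At least a fraction $2\delta$ of the traffic then has $\ell(P)\le1/2$, so the second term is at least $\delta|x|$. Hence $C_\delta(f^B)\le\delta W'$.

For the second statement, take $\delta=\varepsilon\log\log n/\log n$ with a small constant $\varepsilon>0$. Then $C_\delta\le1$. $\square$

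## 4 Lower bounds when only the first hop is oblivious

The argument of Section 2 does not apply to the subflow rule, because the scheduler may steer around selected cells by splicing paths together. In this section we construct graphs in which the first edge of a short path already commits it to a bottleneck.

Fix a large integer $k$. Let $I$ be a set of $k^2$ *colours*, and put $q=k^2-k+1$. Erdős and Sachs [5] showed that for $q,g\ge3$ there is a $q$-regular graph of girth at least $g$ with $q^{O(g)}$ vertices. Taking a bipartite double cover, we obtain a $q$-regular bipartite graph $M$ of girth at least $k+2$, with $m=k^{O(k)}$ vertices on each side. Partition its edges into $q$ perfect matchings.

A *switch* is a star with $2m$ edges, called *spokes*. Its leaves, the *ports*, are identified with the left and right vertices of $M$. The edges of $M$ are the *slots* of the switch; they are not edges of the network. Each switch has a *type* $\alpha\subset I$ with $|\alpha|=k-1$. Its $q$ matchings of slots are labelled by the $q$ colours of $I\setminus\alpha$.

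Put

$$X=(k^3+1)\,k^{2k^3}(2m)^k,\qquad H=2kX^2.$$

The network $G$ contains $H$ switches of each type. For each set $A\subset I$ with $|A|=k$, it also contains $Hm$ *commodities* of type $A$. Each commodity $p$ has its own source vertex $s_p$ and target vertex $t_p$.

For each $A$ and each $a\in A$, choose an independent, uniformly random bijection between the commodities of type $A$ and the slots of colour $a$ in the switches of type $A\setminus\{a\}$. When $p$ is assigned to a slot, join $s_p$ to its left port and $t_p$ to its right port by two *access edges*. Thus sources and targets have degree $k$, and ports have degree $q+1\le k^2$. The number of vertices is $n=\exp(O(k^3\log k))$.

For a colour $a$, the demand matrix $D^a$ gives demand 1 to every commodity whose type contains $a$. Its total demand is

$$d=Hm\binom{k^2-1}{k-1}.$$

It is feasible: send each commodity through its slot of colour $a$ and the centre of that switch. The slots of one colour form a matching, so no spoke is used twice.

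**THEOREM 4.1.** *There are arbitrarily large undirected graphs on which every oblivious routing scheme $f$, given by distributions over simple paths, satisfies*

$$\hat\tau(f)\ge\tau_{\rm first}(f)=\Omega\bigl((\log n/\log\log n)^{1/3}\bigr).$$

Call a walk in $G$ *short* if it has at most $k^3$ edges and visits centres of switches at most $k$ times.

Let $J$ be the bipartite graph that joins each commodity to the $k$ switches in which it has a slot. Each edge of $J$ corresponds to two access edges. Let $J_p$ consist of those edges of $J$ that have an access edge on some short walk from $s_p$. We call $p$ *tree-like* if $J_p$ is a tree.

**LEMMA 4.1.** *The bijections can be chosen so that at most a $1/k$ fraction of the commodities fail to be tree-like.*

*Proof.* Centres have degree $2m$ and all other vertices have degree at most $k^2$. So at most $X$ short walks start at $s_p$.

Explore these walks in order of increasing length, and reveal values of the bijections only when they are needed. There are at most $X$ queries. Each starts from a vertex of $J$ that has already been seen, and asks either for a slot of a commodity or for the commodity in a slot.

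The answer is uniform among at least $Hm-X\ge Hm/2$ possibilities. At most $Xm$ of these lead to a vertex of $J$ that has already been seen. If no answer does so, then $J_p$ is a tree. Hence $p$ fails to be tree-like with probability at most $X\cdot2X/H=1/k$. The lemma follows by averaging. $\square$

Fix such bijections. If $G$ is disconnected, we may join its components by bridges at the very end, since no simple path of a commodity can use them.

**LEMMA 4.2.** *Let $p$ be tree-like, and let $P$ be a short simple path from $s_p$ to $t_p$. If the first edge of $P$ enters the switch $\Sigma$, then $P$ passes through the centre of $\Sigma$.*

*Proof.* The path $P$ projects to a closed walk in the tree $J_p$ that visits $p$ only at its two ends. This walk must return to $p$ from $\Sigma$. So the second and the penultimate vertices of $P$ are the two ports $y,z$ of the slot of $p$ in $\Sigma$.

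Suppose that $P$ avoids the centre of $\Sigma$, and list the ports of $\Sigma$ in the order in which $P$ visits them. Between two consecutive ports, the projected walk leaves $\Sigma$ along an edge to some commodity $p'\ne p$. Since $J_p$ is a tree, it returns along the same edge. Since $P$ is simple, it uses both access edges corresponding to that edge.

The two consecutive ports are therefore the ends of the slot of $p'$, and the part of $P$ between them connects $s_{p'}$ with $t_{p'}$. This part contains a centre, because deleting all centres separates the sources and left ports from the targets and right ports.

The listed ports thus form a path in $M$ from $y$ to $z$ that avoids the edge $yz$. By the girth of $M$, this path has at least $k+1$ edges. So $P$ visits more than $k$ centres, which is a contradiction. $\square$

*Proof of Theorem 4.1.* Fix a scheme. For a commodity $p$ of type $A$ and a colour $a\in A$, let $e_p^a$ be the edge from $s_p$ to its slot of colour $a$. A simple path from $s_p$ uses exactly one of these edges, so

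$$\sum_{a\in A}f_{s_pt_p}(e_p^a)=1.$$

There are $kd$ commodities, and each appears in $k$ of the $k^2$ matrices $D^a$. Averaging over $a$ and using Lemma 4.1, we find a colour $a$ with

$$\sum_{p\text{ in }D^a}\Bigl(f_{s_pt_p}(e_p^a)+\mathbf 1[p\text{ is not tree-like}]\Bigr)\le\frac{2d}k.\tag{4.1}$$

Let $g$ obey the first hop rule for $D^a$ and have edge loads at most 1. Each commodity sends at most one unit, and at most $m$ units pass through any centre.

The number of switches whose type omits $a$ is $d/m$. The number whose type contains $a$ is

$$H\binom{k^2-1}{k-2}=\frac dm\cdot\frac{k-1}{k^2-k+1}\le\frac d{mk}.$$

So there are at most $2d/m$ switches, at most $4d$ spokes, and at most $4dk^2$ spokes and access edges together. We divide the paths of $g$ into three classes.

1. *Paths that are not short.* Those with more than $k^3$ edges carry at most $4d/k$. Those through more than $k$ centres carry at most $2d/k$.
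2. *Paths that start with $e_p^a$, or whose commodity $p$ is not tree-like.* By (4.1), they carry at most $2d/k$.
3. *All other paths.* Such a path starts with $e_p^{a'}$ for some $a'\ne a$, so it enters a switch whose type contains $a$. By Lemma 4.2 it passes through the centre of that switch. These paths carry at most $d/k$.

The value of $g$ is therefore at most $9d/k$, and $\tau_{\rm first}(f)\ge k/9$. The theorem follows from $\log n=O(k^3\log k)$. $\square$

## 5 Open problems

For general undirected graphs, the best achievable $\tau_{\rm drop}$ in the worst case lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$. Does dropping save a factor of $\log\log n$ in every graph? We have not proved this even for arbitrary source-target pairs in the grid. There, short demands at many different scales can share the same obstacles.

For the subflow rule, the exponent $1/3$ in Theorem 4.1 falls short of the exponent 1 that we obtain for dropping. We do not know whether $\hat\tau=O(\log^{1-\varepsilon}n)$ can always be achieved for some $\varepsilon>0$.

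Finally, the scheduler in Theorem 3.1 solves a linear program. It would be useful to know whether a local dropping rule can achieve the same throughput.

## A Appendix

**CLAIM A.1.** *The demands of Section 2 are feasible for every outcome of $S$.*

*Proof.* We first route one unit from every source to the set $T$, using only edges within $Q_0$ and from $Q_0$ to $T$.

Let $U\subseteq Q_0$ be connected, and let $r$ be the longer side of its bounding box. Then $U$ is covered by at most four cells of side less than $4r$, so $|S\cap U|\le16r$.

Every row that meets $U$ contains an edge leaving $U$ to the right. Every column that meets $U$ contains an edge from $U$ to $Q_0\setminus U$, unless $U$ contains that whole column of $Q_0$, in which case $U$ meets all $K$ rows. So at least $r$ of the available edges leave $U$.

Summing over components shows that every $U\subseteq Q_0$ contains at most 16 sources per leaving edge. By the max-flow min-cut theorem, the required flow exists with edge loads at most 16. In particular, each vertex of $T$ receives at most 16 units.

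In $G_N^+$, continue this flow along the rows to the sink. The edge loads remain at most 16.

In $G_N$, each vertex of $T$ splits the flow of every source evenly among the $K$ targets. The part destined for $(K,j)$ moves left to column $j$, along that column to row $j$, and then right to $(K,j)$. Each target receives one unit in total. This adds at most $16+1$ to a horizontal edge and at most 1 to a vertical edge.

In both networks the edge loads are at most 33, and dividing the flow by 33 proves the claim. $\square$
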